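# One Agent's Iterates Reveal Every Term of a Convex Sum of Non-Convex Polynomials

Claude

*Autonomous unpublished manuscript*

*Technical Report, January 2027*

**Abstract.** We ask how much of a network can be read from the iterates of one passive agent in distributed gradient descent. Suppose the local objectives are polynomials of degree at least three with non-degenerate leading forms, and the weights satisfy a generic invertibility condition. We show that, for almost every initial state, any tail of this single sequence determines the number of agents and every local gradient, up to relabeling. If the network is fixed and the gradients are distinct, it also determines the weights. No input, noise or knowledge of the topology is needed. For known weights and generic objectives of fixed degree and dimension, $O(S^5)$ consecutive iterates suffice, where $S$ is the number of agents. It follows that the function partitioning scheme of Gade and Vaidya, run with random polynomial components, fails to hide the private objectives.

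## 1 Introduction

Consensus-based gradient methods [2, 3] minimize $f=\sum_J f_J$ while each $f_J$ stays with its owner. Gade and Vaidya [1] proved convergence when only the sum is convex, and proposed using non-convex terms to conceal the agents' objectives.

Known attacks need either a large view or a simplified model of the gradients. An adversary who sees all states and weights can fit polynomial objectives by regression [4]. If the gradients are treated as arbitrary unknown inputs, their recovery depends on the topology [5], and privacy of a related decomposition scheme has been argued by counting unknowns [6]. The closest attack is that of El Mrini, Cyffers and Bellet [7]. It reaches non-neighbors, but it uses the weight matrix, models each gradient as a constant plus noise, and is limited by the rank of a linear system. In system identification, hidden nonlinear networks have been recovered from their input–output maps [8–11]. A passive agent has no such map. It sees one unforced trajectory, which converges to a point.

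We prove that this trajectory is enough. Under the assumptions of Section 2,
$$(x^1_k)_{k\ge k_0}\quad\text{determines}\quad S\ \text{ and }\ \{\nabla f_1,\dots,\nabla f_S\},$$
in the sense that every explanation with the fewest agents has the correct size and gradients (Theorem 7). This holds on every connected topology, including symmetric ones on which a rank test fails. Theorem 8 bounds the number of iterates needed.

The idea is to run the algorithm backwards. A polynomial gradient step has several complex preimages, and these can be chosen independently at each agent. The algebraic conjugates of the observed iterate therefore form a sumset with one summand per agent. We show that later observations determine this sumset and that it splits in only one way.

Field-theoretic methods for identifiability, and the gap between one experiment and many, are studied in [12, 13]. Reading hidden units from the complex continuation of an output goes back to Fefferman [9]. The dimension count in Section 3.1 is in the spirit of Sontag [14].

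### 1.1 Motivating Example – Function Partitioning

In [1, Section 1.1], three agents each split their objective into two components and assign these to two virtual agents. The pairs $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ belong to the three owners, and the weight matrix is
$$B=(1-2\kappa)I+\kappa\begin{bmatrix}0&0&1&0&0&1\\0&0&1&0&0&1\\0&1&0&0&1&0\\0&1&0&0&1&0\\1&0&0&1&0&0\\1&0&0&1&0&0\end{bmatrix}.\tag{1}$$

The first owner never sees virtual agents 4 and 5. Each foreign state it does see is computed from one of these hidden states, so it cannot directly solve for any foreign gradient. It is suggested in [1] that this restricted view protects the objectives, and that changing the partition over time may help. Section 4.1 shows that the iterates of virtual agent 1 alone can determine all three private gradients, even if the owners switch among finitely many partitions.

### 1.2 Notation

There are $S$ agents, the decision vector has dimension $D$, and $n=SD$. Agent $J$ holds $x^J_k$ at time $k$, and $x_k$ stacks these vectors. An $S\times S$ matrix acts on the agent index. A tilde marks a competing execution. We write $\langle a,b\rangle=\sum_q a_qb_q$ over any field. The *leading form* of a polynomial is its homogeneous part of highest degree.

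All fields have characteristic zero. A vector is *generic over* a field $F$ if its coordinates are algebraically independent over $F$. The *conjugates* over $F$ of an algebraic vector are its images under the automorphisms of $\overline F$ that fix $F$. A finite set of vectors is *decomposable* if it equals a sumset $R'+R''$ with $|R'|,|R''|\ge2$.

### 1.3 Organization

Section 2 states the model. Section 3 proves identifiability and then bounds the number of iterates. Section 4 examines the assumptions and draws the consequences for privacy.

## 2 Problem Formulation and Algorithm

At time $k$, agent $J$ uses an objective $f_{J,k}$ with gradient $g_{J,k}$, and the network uses a matrix $B_k$. The observer knows the step sizes and sees only $y_k=x^1_k$. It may be agent 1, or an eavesdropper on one outgoing link of that agent.

**Assumption 1 (Objective Functions).** Each objective is a real polynomial of degree at least three. Its leading form $p$ satisfies:

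- (a) $\nabla p$ has no zero in $\mathbb C^D\setminus\{0\}$;
- (b) the matrices $\nabla^2p(u)$, $u\in\mathbb Q^D$, generate the algebra of all $D\times D$ matrices.

Both conditions are automatic for $D=1$. For every $D$ and every degree $d+1\ge3$, they are Zariski-open conditions (a resultant and a rank condition). Neither is empty. For (a), take $p=\sum_q u_q^{d+1}$. For (b), take $p=u_1^{d-1}\sum_q\gamma_qu_q^2$ with generic $\gamma$. Its Hessian at $(1,0,\dots,0)$ is diagonal with distinct entries, and its Hessian at $(1,\dots,1)$ has no zero in the first row. Hence almost every polynomial of a given degree qualifies. Convexity is neither required nor excluded.

**Assumption 2 (Weights).** Each $B_k$ is doubly stochastic and invertible, with positive diagonal. The first row of $B_k^{-1}$ has no zero entry.

The graph of such a matrix is connected, since otherwise its inverse would be block diagonal. Conversely, let $W$ be doubly stochastic on a strongly connected graph. Then $B=(1-t)I+tW$ qualifies for all but finitely many $t\in(0,1)$. Indeed, $B^{-1}[1,J]$ is a rational function of $t$ with expansion $\sum_it^i(I-W)^i[1,J]$, and the term with $i$ equal to the distance from $1$ to $J$ is nonzero.

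**Assumption 3 (Switching and Step Sizes).** The tuple $(B_k,f_{1,k},\dots,f_{S,k})$ takes finitely many values. The step sizes satisfy $\alpha_k>0$ and $\alpha_k\to0$.

**Assumption 4 (Randomness).** A random vector $\zeta\in\mathbb R^n$ has a density, all other data are deterministic, and one of the following holds:

- (i) $x_0=\zeta$;
- (ii) $x_0$ is arbitrary, all objectives have the same degree, and $\langle\zeta^J,u\rangle$ is added to every objective of agent $J$.

Competing executions need not satisfy Assumption 4. Their coefficients and states may be chosen with full knowledge of the true run.

### 2.1 Algorithm

An *execution* is a solution of
$$v_k=B_kx_k,\qquad x^J_{k+1}=\varphi_{J,k}(v^J_k),\qquad \varphi_{J,k}(u)=u-\alpha_kg_{J,k}(u).\tag{2}$$
This is Algorithm 1 of [1] when the projection onto the decision set $\mathcal X$ is inactive.

Such runs occur in the setting of [1]. Suppose a minimizer $x^*$ is interior to $\mathcal X$ and $\sum_J\|x^J_0-x^*\|^2<\operatorname{dist}(x^*,\partial\mathcal X)^2$. The distance $\delta_k$ of $x_k$ from consensus satisfies $\delta_{k+1}\le\rho\delta_k+O(\alpha_k)$ for some $\rho<1$. Thus $\sum\alpha_k\delta_k$ is small when $\sum\alpha_k^2$ is small, and [1, Lemma 3] then keeps all iterates inside a compact subset of the interior.

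## 3 Identifiability Analysis

We begin with two facts from algebra. The first is the Bézout inequality in the form given by Heintz [15].

**Lemma 1.** Over an algebraically closed field $K$, the degrees of the irreducible components of the zero set of polynomials of degree at most $e$ in $\nu$ variables sum to at most $e^\nu$. If a coordinate projection of an irreducible variety of degree $\Delta$ is not dense, it lies in a hypersurface over $K$ of degree at most $\Delta$.

Applied to a generic fiber, this shows that $\nu$ algebraically independent polynomials of degree at most $e$ generate a subfield of index at most $e^\nu$ in $K(u_1,\dots,u_\nu)$.

**Lemma 2.** Let $\varphi_1,\dots,\varphi_\nu\in F[u_1,\dots,u_\nu]$ have degrees $d_i\ge\delta\ge2$. Suppose their leading forms $h_i$ have no common nonzero root over $\overline F$. Let $v$ be generic over $F$, let $x=\varphi(v)$, and let $Z=\{u:\varphi(u)=x\}$.

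1. The vector $x$ is generic over $F$. The set $Z$ consists of the conjugates of $v$ over $F(x)$, and $|Z|=[F(v):F(x)]=\prod d_i$.
2. The mean of $Z$ lies in $F^\nu$.
3. No nonzero polynomial of degree less than $\delta$, over any extension field, vanishes on $Z$.
4. Let $F\subseteq F'\subseteq F(x)$. If $v$ is a zero of a nonzero polynomial over $F'$ of degree $e$, then $x$ is a zero of one of degree at most $e/\delta$.

**Proof.** Since $F[u]$ is Cohen–Macaulay, it is free over $F[h]$, with a homogeneous basis $\{b_l\}$ of size $\prod d_i$ [16]. The products $b_l\varphi^a$ have leading forms $b_lh^a$, and these form a linear basis of $F[u]$. Hence every polynomial $Q$, over any extension of $F$, has a unique expansion
$$Q=\sum_l b_l\,Q_l(\varphi),\qquad \deg b_l+\delta\deg Q_l\le\deg Q.\tag{3}$$
So $x$ is generic, the $b_l(v)$ form a basis of $F(v)$ over $F(x)$, and $F(x)[u]/(\varphi-x)\cong F(v)$. This gives part 1.

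By (3), the coefficient of $b_l$ in $u_qb_l$ is constant. The trace of $v_q$ therefore lies in $F$, which gives part 2.

The $b_l$ span the functions on $Z$ and there are $|Z|$ of them, so they are independent on $Z$. A polynomial of degree less than $\delta$ is a linear combination of them, which gives part 3.

Finally, $Q(v)=0$ in (3) forces every $Q_l(x)=0$, which gives part 4. ∎

Next we show that the preimages of one gradient step cannot be mistaken for those of two agents.

**Lemma 3.** Let $F\subseteq\mathbb C$, let $f\in F[u]$ satisfy Assumption 1, and let $(s,z_1,\dots,z_D)$ be generic over $F$. Then $R=\{r:\nabla f(r)-sr=z\}$ is not decomposable.

**Proof.** Let $\deg f=d+1$ and $h=\nabla p$. Suppose $R=R'+R''$ with $|R'|,|R''|\ge2$. Translate the two sets so that $0\in R''$. Then $R'\subseteq R$ and $R''\subseteq R-R$.

*Differentiation.* The derivations in $s$ and $z$ extend to the algebraic closure of $F(s,z)$. For $r\in R$, the matrix $\partial_zr=(\nabla^2f(r)-sI)^{-1}$ is symmetric, and
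$$\partial_sr=(\partial_zr)\,r=\tfrac12\nabla_z\langle r,r\rangle.$$
Take $a,a'\in R'$ and $b,b'\in R''$. Add this identity for the roots $a+b$ and $a'+b'$, and subtract it for $a+b'$ and $a'+b$. The result is $\nabla_z\langle a-a',b-b'\rangle=0$. Therefore
$$\langle a-a',b-b'\rangle\ \text{ is algebraic over }F(s).\tag{4}$$

*Passage to the leading form.* All generic choices of $(s,z)$ give isomorphic splitting fields. We may thus take $z=t^{-d}\xi$ with $s,\xi,t$ independent, and work in the Laurent series field $A((t))$, where $A=\overline{F(s,\xi)}$.

By Lemma 2, the set $Z=\{w\in A^D:h(w)=\xi\}$ has $d^D$ points. Differentiating in $\xi$ shows that the Jacobian of $h$ is invertible at each. By Hensel's lemma, each $w$ lifts to a root $r=t^{-1}(w+O(t))$, and these are all $d^D$ roots.

Taking coefficients of $t^{-1}$ gives $Z=Z'+Z''$ with $|Z'|,|Z''|\ge2$. Let $U'$ and $U''$ be the spans over $A$ of $Z'-Z'$ and $Z''-Z''$. The quantity in (4) lies in $A$, so its coefficient of $t^{-2}$ vanishes. Hence $U'\perp U''$. By Lemma 2(3), $Z$ lies in no affine hyperplane, so $U'+U''=A^D$. Orthogonality makes this sum direct.

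*Contradiction.* In coordinates $(u',u'')\in U'\oplus U''$, the set $Z$ is a product $Z_1\times Z_2$. Fix $(w',w'')\in Z$ and consider
$$h(u',u'')-h(u',w'')-h(w',u'')+h(w',w'').$$
It vanishes on $Z_1\times Z_2$ and has degree less than $d$ in each of $u'$ and $u''$. By Lemma 2(3), no nonzero polynomial of degree less than $d$ vanishes on $Z_1$ or on $Z_2$. So the expression is identically zero.

It follows that $\langle\nabla^2p(u)a,b\rangle$ has zero gradient for $a\in U'$ and $b\in U''$. Being homogeneous of positive degree, it vanishes. Every $\nabla^2p(u)$ then preserves the proper nonzero subspace $U'=(U'')^\perp$, contrary to Assumption 1(b). ∎

The next three lemmas concern executions over larger fields. Let $\mathbb C\subseteq\Omega\subseteq\mathbb U$ be algebraically closed, and fix $d\ge2$. A *formal execution* is a sequence $x_j\in\mathbb U^n$, $j\ge0$, that obeys (2) with:

- step sizes in $\Omega\setminus\{0\}$;
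- real matrices satisfying Assumption 2;
- objectives in $\Omega[u]$, of degree between $3$ and $d+1$, satisfying Assumption 1(a) over $\Omega$.

We call it *generic* if $x_0$ is generic over $\Omega$. By Lemma 2, all $x_j$ and $v_j$ are then generic. In that case define
$$L_j=\Omega(x_j),\qquad \beta^J_j=B_j^{-1}[1,J],\qquad Z^J_j=\varphi_{J,j}^{-1}(x^J_{j+1}),\qquad Y_j=\sum_J\beta^J_jZ^J_j.$$
Let $m^J_j\in\Omega^D$ be the mean of $Z^J_j$, and put $R^J_j=\beta^J_j(Z^J_j-m^J_j)$. Note that $y_j=\sum_J\beta^J_jv^J_j\in Y_j$.

**Lemma 4.** In a generic formal execution:

1. the $\mathbb Q$-spans $V^J_j$ of the sets $R^J_j$, $J=1,\dots,S$, form a direct sum;
2. $Y_j$ is the set of conjugates of $y_j$ over $L_{j+1}$, and $|Y_j|=[L_j:L_{j+1}]$;
3. $[L_j:\Omega(y_j,\dots,y_{j+n})]\le d^{n^2}$.

**Proof.** Suppose $\sum_Jw^J=0$ with $w^J\in V^J_j$. Then $w^J$ is algebraic over both $\Omega(x^J_{j+1})$ and $\Omega(x^I_{j+1}:I\ne J)$. Since $x_{j+1}$ is generic, $w^J\in\Omega^D$. On the other hand, averaging over the Galois group of $Z^J_j$ over $\Omega(x^J_{j+1})$ annihilates $V^J_j$ and fixes $\Omega^D$. Hence $w^J=0$, proving part 1.

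Apply Lemma 2 to the stacked map $(\varphi_{J,j})_J$. The conjugates of $v_j$ over $L_{j+1}$ are all the tuples in $\prod_JZ^J_j$. By part 1, distinct tuples give distinct points of $Y_j$. This proves part 2.

For part 3, let $W_i=\Omega(y_i,\dots,y_{j+n})$ for $j\le i\le j+n$, and let $W_{j+n+1}=\Omega$. These $n+2$ nested fields have transcendence degree at most $n$ over $\Omega$. So some $y_i$ is algebraic over $W_{i+1}$. Since $W_{i+1}\subseteq L_{i+1}$, every point of $Y_i$ is then algebraic over $W_{i+1}$.

Average the points of $Y_i$ whose $J$-th summand is $\beta^J_iv^J_i$. The result is $\beta^J_iv^J_i$ plus a vector in $\Omega^D$. Thus $v_i$ is algebraic over $W_{i+1}$, and $W_j$ has transcendence degree $n$. The coordinates of $y_j,\dots,y_{j+n}$ are polynomials in $x_j$ of degree at most $d^n$. Choose $n$ independent ones and apply Lemma 1. ∎

The set $Y_j$ is defined through hidden states. We now show that, at most times, the observations determine it.

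**Lemma 5.** Suppose a generic formal execution with $S$ agents and a formal execution with $\tilde S$ agents have $y_j=\tilde y_j$ for $0\le j\le\ell$, where $\ell\ge n$. Then $\tilde S\ge S$. If $\tilde S=S$, the second execution is also generic, and $Y_j=\tilde Y_j$ for all but at most
$$M=\lceil 2n^2d^{Dd}\log_2d\rceil$$
indices $j<\ell-n$.

**Proof.** By Lemma 4(3), the common observations generate a subfield of $\Omega(\tilde x_0)$ of transcendence degree $SD$. This gives $\tilde S\ge S$, and genericity when $\tilde S=S$.

Assume $\tilde S=S$. Put $E_j=\Omega(y_j,\dots,y_\ell)$ and $a_j=[L_j:E_j]$, so that $1\le a_j\le d^{n^2}$ for $j\le\ell-n$. For $j<\ell-n$, let $\mathcal Y_j$ be the set of conjugates of $y_j$ over $E_{j+1}$. It contains both $Y_j$ and $\tilde Y_j$. Computing $[L_j:E_{j+1}]$ in two ways gives $a_j|\mathcal Y_j|=|Y_j|a_{j+1}$. The same holds for the second execution. Telescoping both identities yields
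$$\prod_{j<\ell-n}\frac{|\mathcal Y_j|}{|Y_j|}\cdot\frac{|\mathcal Y_j|}{|\tilde Y_j|}\le d^{2n^2}.\tag{5}$$
Every ratio is at least $1$. Let $\varepsilon=d^{-Dd}$. Since $\log_2(1+\varepsilon)\ge\varepsilon$, it suffices to show that $Y_j\ne\tilde Y_j$ makes one of the two ratios at least $1+\varepsilon$.

Drop the index $j$. By symmetry assume $|\tilde Y|\ge|Y|$, so that $\tilde Y\not\subseteq Y$. Choose a $\mathbb Q$-linear complement $V^0$ of $\bigoplus_JV^J$ in $\mathbb U^D$, and let $\pi_0,\dots,\pi_S$ be the corresponding projections. With $m=\sum_J\beta^Jm^J$, a point $y$ belongs to $Y$ exactly when
$$\pi_0(y-m)=0\quad\text{and}\quad\varphi_J\big(m^J+\pi_J(y-m)/\beta^J\big)-x^J_{j+1}=0\ \text{ for all }J.$$

By Lemma 4(1), the tuples $(r_1,\dots,r_S)\in\prod_I\tilde R^I$ parametrize $\tilde Y$ bijectively. Some coordinate $\psi$ of the left-hand sides above is not identically zero on this product. The projections are additive and $\deg\varphi_J\le d$, so $\psi$ is a sum of functions of at most $d$ of the variables $r_I$.

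Take a maximal set $\mathcal A$ of variables, possibly empty, such that some mixed difference of $\psi$ in these variables is nonzero. Then $|\mathcal A|\le d$. By maximality, this difference does not depend on the remaining variables. So for every value of the remaining variables, $\psi$ is nonzero at some value of those in $\mathcal A$.

As $|\tilde R^I|\le d^D$, we obtain $|\tilde Y\setminus Y|\ge\varepsilon|\tilde Y|$. Hence $|\mathcal Y|\ge(1+\varepsilon)|Y|$. ∎

Call an index $j<\ell-n$ *good* if $Y_j=\tilde Y_j$ and no $Z^J_j$ is decomposable.

**Lemma 6.** In Lemma 5, suppose $\tilde S=S$ and the step sizes agree. To each good $j$ one can assign a permutation $\sigma_j$ and a vector $c_j\in\Omega^n$ so that the following holds. Whenever $j-1$, $j$, $j+1$ are good, $\sigma_j(1)=1$ and, for some $e_j\in\Omega^n$,
$$\tilde g_{\sigma_jJ,\,j}(u+c^J_j)=g_{J,j}(u)+e^J_j\quad\text{identically in }u,\tag{6}$$
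$$c_{j+1}=B_{j+1}(c_j-\alpha_je_j),\qquad c^1_j=\alpha_je^1_j,\tag{7}$$
$$\tilde B_{j+1}[\sigma_{j+1}I,\sigma_jJ]=B_{j+1}[I,J].\tag{8}$$
The two gradients in (6) determine $c^J_j$ and $e^J_j$. These vectors are real if the gradients are real.

**Proof.** *Matching the summands.* Let $j$ be good. Subtracting means gives $\sum_JR^J=\sum_I\tilde R^I$, and so $\bigoplus_J V^J=\bigoplus_I\tilde V^I$. Applying $\pi_J$ gives $R^J=\sum_I\pi_J\tilde R^I$.

Since $R^J$ is not decomposable, exactly one of these summands has more than one point. Call its index $\sigma_jJ$. The others are singletons with mean zero, so they equal $\{0\}$. No $\tilde V^I$ is annihilated by every $\pi_J$. Hence $\sigma_j$ is onto, and is a permutation with $\tilde V^{\sigma_jJ}\subseteq V^J$. Comparing the two decompositions of $y_j$ gives
$$\tilde v^{\sigma_jJ}_j=\lambda^J_jv^J_j+c^J_j,\qquad\lambda^J_j\in\mathbb R\setminus\{0\},\quad c^J_j\in\Omega^D.\tag{9}$$

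*Removing the scales.* Let $j$ and $j+1$ be good. By (9) at time $j+1$, the vector $\tilde x^{\sigma_jJ}_{j+1}$ is a real linear combination of the $x^I_{j+1}$ plus a vector in $\Omega^D$. By (9) at time $j$, it is a polynomial in $v^J_j$ alone. The $x^I_{j+1}$ are nonconstant polynomials in the independent vectors $v^I_j$. Therefore
$$\tilde x^{\sigma_jJ}_{j+1}=\mu^Jx^J_{j+1}+b^J,\qquad \mu^J\in\mathbb R,\quad b^J\in\Omega^D.\tag{10}$$
Since $\tilde x^1_{j+1}=x^1_{j+1}$, we get $\sigma_j(1)=1$, $\mu^1=1$ and $b^1=0$.

Write $B=B_{j+1}$, $\lambda=\lambda_{j+1}$ and $H[I,J]=\tilde B_{j+1}[\sigma_{j+1}I,\sigma_jJ]$. Substituting (9) and (10) into the averaging step gives
$$H[I,J]\,\mu^J=\lambda^IB[I,J],\qquad c_{j+1}=Hb.$$
Summing the first identity over $J$, and then over $I$, gives $H\mu=\lambda$ and $\mu=B^T\lambda$. Doubly stochastic matrices do not increase the Euclidean norm, so $\|\lambda\|=\|\mu\|$. Consequently
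$$\sum_{I,J}B[I,J](\lambda^I-\mu^J)^2=\|\lambda\|^2-\|\mu\|^2=0.$$
The graph of $B$ is connected and its diagonal is positive. So all entries of $\lambda$ and $\mu$ equal $\mu^1=1$. This gives $H=B$, which is (8).

*The gradients.* If $j-1$ is also good, the same argument gives $\lambda^J_j=1$ for all $J$. Put $e_j=(c_j-b)/\alpha_j$. Then (7) holds. Equation (10) becomes (6) at the generic point $u=v^J_j$, so (6) holds identically.

The two gradients in (6) have the same leading form $h$. Comparing terms of degree $\deg h-1\ge1$ determines the directional derivative $\partial_ch$ for $c=c^J_j$. The linear map $c\mapsto\partial_ch$ is injective, because $\partial_ch=0$ implies $h(c)=h(0)=0$. Thus $c^J_j$ is the unique solution of a linear system, which is real when the gradients are real. Then (6) determines $e^J_j$. ∎

It remains to connect formal executions with a real one. A competitor's coefficients may depend on $\zeta$, so no state $x_k$ need be generic over them. We show that genericity is recovered in the limit.

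Fix a nonprincipal ultrafilter on $\mathbb N$, and let $\mathbb U$ be the corresponding ultrapower of $\mathbb C$. Its elements are complex sequences, identified when they agree on a set in the ultrafilter. It is an algebraically closed field containing $\mathbb C$.

For $j\ge0$, let $x^\circ_j$ and $\alpha^\circ_j$ be the classes of $(x_{k+j})_k$ and $(\alpha_{k+j})_k$. Let $\Omega$ be the algebraic closure of $\mathbb C(\alpha^\circ_0,\alpha^\circ_1,\dots)$ in $\mathbb U$. A sequence with finitely many values is identified with one of them. So under Assumptions 1–3, $(x^\circ_j)$ is a formal execution with real weights and objectives. Each $\alpha^\circ_j$ is transcendental over $\mathbb C$, since $\alpha_k$ takes each value only finitely often.

**Claim 1 (Genericity).** Under Assumptions 1–4, with probability one, $x^\circ_0$ is generic over $\Omega$.

**Proof.** Let $K\subset\mathbb C$ be a countable algebraically closed field containing all deterministic data. Almost surely $\zeta$ is generic over $K$. Also $x_k\in K[\zeta]^n$. We first show that for $k\ge2$:

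> $(*)$ The vector $x_k$ is generic over $K$, and $\zeta$ is a zero of no nonzero polynomial over $K(x_k)$ of degree less than $2^{k-1}$.

In case (i), apply Lemma 2(4) once per step. Averaging is an invertible linear change of variables, and each gradient step at least halves the degree. Hence, for all $k$ and $G$,
$$x_k\text{ is a zero of no nonzero polynomial over }K(x_{k+G})\text{ of degree less than }2^G.\tag{11}$$
With Lemma 2(1), this gives $(*)$.

In case (ii), let $d+1$ be the common degree. By induction, $\zeta\mapsto x_k$ has degree $d^{k-1}$ in each coordinate, and its leading forms have no common nonzero root. Lemma 2 applied to this map gives $(*)$.

Suppose now that $x^\circ_0$ is not generic over $\Omega$. Then there is a polynomial $Q\in\mathbb C[a_0,\dots,a_l,u]$ such that, for infinitely many $k$, the polynomial $Q(\alpha_k,\dots,\alpha_{k+l},\cdot)$ is nonzero and vanishes at $x_k$. Choosing a basis for the span of its coefficients and clearing denominators, write
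$$Q=\sum_i\omega_iP_i(\zeta,a,u),$$
where the $P_i$ are polynomials over $K$ and the $\omega_i\in\mathbb C$ are linearly independent over $K(\zeta)$.

For each such $k$, every $P_i(\zeta,\alpha_k,\dots,\alpha_{k+l},x_k)$ lies in $K(\zeta)$, so all of them vanish. For some $i$, the polynomial $P_i(\cdot,\alpha_k,\dots,\alpha_{k+l},\cdot)$ is nonzero. It stays nonzero when the generic vector $x_k$ is put in its last argument. Its degree is bounded independently of $k$, which contradicts $(*)$ for large $k$. ∎

**Theorem 7.** Let Assumptions 1–4 hold. With probability one, the following is true of every competing execution that satisfies Assumptions 1–3, uses the same step sizes, starts at any time from any state, and has $\tilde x^1_k=x^1_k$ for all large $k$.

1. It has $\tilde S\ge S$ agents.
2. If $\tilde S=S$, then for infinitely many $k$ there are permutations $\sigma,\tau$ fixing agent 1 such that, for all $I$ and $J$,
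$$\tilde g_{\sigma J,k}=g_{J,k},\qquad\tilde g_{\tau J,k+1}=g_{J,k+1},\qquad\tilde B_{k+1}[\tau I,\sigma J]=B_{k+1}[I,J].$$

In particular, suppose $\tilde S=S$ and neither execution changes its objectives. Then the objectives agree up to relabeling and additive constants. If, in addition, both weight matrices are constant and the gradients $g_J$ are distinct, the weights agree under the same relabeling.

**Proof.** Pass both executions to $\mathbb U$, and let $d+1$ bound the degrees in both. By Claim 1, Lemma 5 applies for every $\ell\ge n$. This proves part 1.

Let $\tilde S=S$. Since $M$ does not depend on $\ell$, we have $Y_j=\tilde Y_j$ for all large $j$. Apply Lemma 3 with $F=\mathbb C$, $s=1/\alpha^\circ_j$ and $z=-(x^\circ_{j+1})^J/\alpha^\circ_j$. It shows that no $Z^J_j$ is decomposable. So all large $j$ are good.

By Lemma 6, for large $j$ the vectors $c_j$ and $e_j$ are real and range over a finite set. Since $\alpha^\circ_j\notin\mathbb C$, equation (7) forces $B_{j+1}e_j=0$. Therefore
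$$e_j=0,\qquad c^1_j=0,\qquad c_{j+1}=B_{j+1}c_j.$$
The norms $\|c_j\|$ are non-increasing and take finitely many values, so they are eventually constant. By strict convexity and the positive diagonal, $\|Bc\|=\|c\|$ forces $c^I=c^J$ whenever $B[I,J]>0$. Connectedness and $c^1_j=0$ then give $c_j=0$ for all large $j$.

Fix such a $j$. Equation (6) at $j$ and $j+1$, together with (8), gives the identities of part 2 for the formal executions. They hold for the real executions at time $k+j$ for all $k$ in a set of the ultrafilter, and such a set is infinite. In the last assertion of the theorem, distinctness of the gradients gives $\sigma=\tau$. ∎

### 3.1 Extension

When the weights are known and the objectives are generic, polynomially many iterates suffice.

**Theorem 8.** Fix $D$ and $d\ge2$. There is a number $T=O(S^5)$, with constant depending only on $D$ and $d$, for which the following holds. Let $B$ satisfy Assumption 2, and let the step sizes be positive and strictly decreasing. Take almost any initial state and almost any fixed objectives $f_1,\dots,f_S$ of degree $d+1$.

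Consider any execution with the same $B$ and step sizes, and with fixed objectives of degree at most $d+1$ satisfying Assumption 1. If $\tilde x^1_k=x^1_k$ at $T+1$ consecutive times, then $\tilde g_{\sigma J}=g_J$ for all $J$, where $\sigma$ is a permutation that fixes agent 1 and preserves $B$.

**Proof.** We may assume that the coefficients of the objectives and the coordinates of $x_0$ are jointly generic over the field generated by the weights and step sizes. Then Assumption 1 holds and the leading forms are distinct. Set
$$\ell=n+5(M+1),\qquad N=S\binom{D+d+1}{D},\qquad\Delta=(d+1)^{\ell(N+2n(N+1))},$$
$$G=\lfloor\log_2\Delta\rfloor+1,\qquad T=NG+\ell.$$
Here $\ell=O(S^2)$ and $G=O(S^4)$, so $T=O(S^5)$.

*One generic window.* Consider a generic formal execution that uses the true objectives, $B$, and consecutive true step sizes. Suppose a formal competitor, with fixed objectives and the same weights and step sizes, matches it for $0\le j\le\ell$. We claim that the conclusion of the theorem holds for this competitor.

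Write $f_J=f'+\frac\gamma2\langle u,u\rangle$, where $f'$ has no $u_1^2$ term. Then $s=1/\alpha_j-\gamma$ is transcendental over the field $F$ generated by the coefficients of $f'$. Lemma 3, applied to $f'$, shows that no $Z^J_j$ is decomposable. By Lemma 5 there are five consecutive good indices $j-1,\dots,j+3$.

The leading forms are distinct, so (6) gives the same $\sigma$, $c$ and $e$ at times $j$, $j+1$, $j+2$. By (7),
$$c=B(c-\alpha_je)=B(c-\alpha_{j+1}e).$$
Hence $e=0$, $c=Bc$ and $c^1=0$, which gives $c=0$. With (8), this proves the claim.

*Many real windows.* Suppose a real competitor matches at times $k,\dots,k+T$ and violates the conclusion. Put $k_i=k+iG$ for $0\le i\le N$. Let $\theta$ range over the nonconstant coefficients of polynomials whose degrees are at most those of this competitor. It has at most $N$ coordinates.

Consider the tuples $(\theta,\xi_0,\tilde\xi_0,\dots,\xi_N,\tilde\xi_N)$ with the following property for every $i$. Started at time $k_i$, the true system from state $\xi_i$ and the system $\theta$ from state $\tilde\xi_i$ give the same observations up to time $k_i+\ell$.

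These tuples are cut out by equations of degree at most $(d+1)^\ell$. The equations are defined over the algebraic closure $K$ of the field generated by the true coefficients, weights and step sizes. Let $W$ be an irreducible component containing the point given by the two real executions. By Lemma 1, $\deg W\le\Delta$.

At the generic point of $W$ over $\mathbb C$, the system $\theta$ still satisfies Assumption 1(a) and violates the conclusion, since both conditions are Zariski-open. By the first step, no $\xi_i$ is generic over $\overline{\mathbb C(\theta)}$. So $(\xi_0,\dots,\xi_N)$ has transcendence degree over $\mathbb C$ at most
$$N+(N+1)(n-1)<(N+1)n.$$
Lemma 1 now gives a nonzero polynomial $Q$ over $K$, of degree at most $\Delta<2^G$, with $Q(x_{k_0},\dots,x_{k_N})=0$.

View this as a relation for $x_{k_0}$ over $K(x_{k_1})$. By (11), all its coefficients vanish. One of them gives a nonzero relation of degree at most $\Delta$ among $x_{k_1},\dots,x_{k_N}$. Repeating, we reach a nonzero relation over $K$ for $x_{k_N}$ alone. This is impossible, because $x_{k_N}$ is generic over $K$. ∎

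## 4 Discussion

Several hypotheses of Theorem 7 cannot simply be dropped. In the first two examples, $S=3$ and $B=(I+\mathbf 1\mathbf 1^T)/4$, which satisfies Assumption 2.

- **Degree at least three.** For $f_2=u^2/2+tu$ and $f_3=u^2/2-tu$, the pair $(x^1_k,\,x^2_k+x^3_k)$ does not depend on $t$.
- **Assumption 1(b).** Let $f_J=a_J(u_1)+b_J(u_2)$. Exchange $b_2$ with $b_3$, along with the second coordinates of $x^2_0$ and $x^3_0$. The observations do not change.
- **Invertible weights.** For $B=\mathbf 1\mathbf 1^T/3$, the observations depend on $f_2$ and $f_3$ only through their sum.
- **Diminishing steps.** Let $\alpha$ be constant and $c^1=0$. The states $x_k+c$ form an execution for the gradients defined by $\tilde g_J(u+(Bc)^J)=g_J(u)+((Bc)^J-c^J)/\alpha$.
- **Randomness.** Identical agents with identical initial states look like a single agent.

We do not know whether Assumption 1(a), or the condition on the first row of $B^{-1}$, can be removed.

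### 4.1 Privacy

The theorems concern what exact iterates determine. They rule out privacy in the sense that many different objectives fit the observations, as in [4, Definition 2]. They do not give an efficient attack, and they make no claim about rounded or noisy iterates.

**Function Partitioning.** Let the private objectives be arbitrary polynomials of degree at most $d+1$, where $d\ge2$. Convex quadratics are allowed. Each owner draws one component from a density on the polynomials of degree at most $d+1$, and takes the remainder as its second component. Almost surely all components satisfy Assumption 1. The owners may draw finitely many such partitions and switch among them on any schedule fixed in advance. Let the initial state be independent of these draws and have a density.

For the matrix (1), multiplication verifies that the first row of $B^{-1}$ is
$$\frac{\big(1-3\kappa+\kappa^2,\ \kappa^2,\ -\kappa(1-\kappa),\ \kappa^2,\ \kappa^2,\ -\kappa(1-\kappa)\big)}{(1-2\kappa)(1-3\kappa)}.$$
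So Assumption 2 holds for all $\kappa\in(0,\frac12)$ other than $\frac13$ and $\frac{3-\sqrt5}2$.

Apply Theorem 7 with $\tilde B=B$. The value $1-2\kappa$ occurs only on the diagonal, so $\sigma=\tau$. This permutation fixes $1$ and preserves the supports $\{1,3,6\}$ of row 1 and $\{1,5,6\}$ of column 1. It therefore fixes $3$, $5$ and $6$. Row 3 has support $\{2,3,5\}$, so it also fixes $2$, and hence $4$.

All six gradients are thus determined, with their labels, at infinitely many times. Adding them in pairs gives each owner's private gradient. Partitions drawn afresh in every round are not covered by this argument.

**Random Function Sharing.** In the second scheme of [1], neighbors exchange masks that cancel in the global sum. When the masked objectives satisfy our assumptions, Theorem 7 reveals them up to relabeling, but it does not separate them from their masks. The privacy proof in [4, Theorem 3], which requires sufficient vertex connectivity, already grants the adversary all masked objectives and is unaffected. Our result shows that a single passive agent can hold essentially that much information. The two schemes differ in where the random terms cancel: in function partitioning they cancel within one owner, so learning the components reveals that owner's objective.
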